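\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\veps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\title{Deriving the fundamental diagram and the gridlock threshold
of a regular city with long roads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minplus traffic dynamics with priority to the right on a
regular city on a torus, with $J$ junctions and roads of $\ell$ cells.
Vehicles are placed at random with density $d$, and $\ell\to\infty$.
The dynamics is not monotone, so its eigenvalues do not determine its flow.
When $(\log J)/\ell\to\gamma$, with $\gamma$ below a small absolute constant,
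we prove that with high probability the flow is asymptotically $\min\{d,1/4\}$
below an explicit density $d_c(\gamma)$, and the whole city freezes above it.
We have $d_c(0)=1/2$, as suggested by the eigenvalue of a single junction,
but this prediction fails for every $\gamma>0$. When $J\ge\ell$ and
$\log J=o(\ell)$, the transition takes place at
$1/2-(1+o(1))\sqrt{17\log J/(180\,\ell)}$, and we give its limit law if moreover
$\log J=o(\ell^{1/3})$. When $(\log J)/\ell\to\infty$, it takes place at
$J^{-(1+o(1))/(4\ell)}$. The results hold for the continuous dynamics and for
its cellular automaton version.
\end{abstract}

%--------------------------
\section{Introduction}
%--------------------------

The fundamental diagram of a road network gives the average flow $\chi$ as a
function of the density $d$. Farhi~\cite{Far09} computed additive eigenvalues
of a minplus model of two circular roads sharing a priority junction. From
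these eigenvalues and from simulations, Farhi, Goursat and
Quadrat~\cite[formula (21)]{FGQ11} proposed a diagram which, for long roads of
equal sizes, is:
\begin{equation}\label{FD}
  \chi=\min\{d,1/4\}\quad\text{if } d<1/2,\qquad \chi=0\quad\text{if } d>1/2.
\end{equation}
They observed the same kind of diagram, numerically, on regular cities.
An eigenvalue computation cannot prove such a law. The dynamics is not
monotone, and its growth rate may differ from its eigenvalues~\cite{FGQ09}.
For the same reason, the existence theorem for stationary regimes of
Allamigeon, Capetillo and Gaubert~\cite{ACG24} does not give the flow of a
trajectory.

Here we determine the flow of the trajectories themselves, on a regular city
with $J$ junctions, roads of size $\ell\to\infty$, and independent random
initial positions. The diagram turns out to depend on the size of the city.
\begin{itemize}
\item If $\log J=o(\ell)$, then (\ref{FD}) is true. If
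  $(\log J)/\ell\to\gamma>0$, it is false. For $\gamma$ below an absolute
  constant, it becomes true when $1/2$ is replaced by an explicit
  $d_c(\gamma)$ (Theorem~\ref{main}).
\item If $J\ge\ell$ and $\log J=o(\ell)$, we compute how far below $1/2$ the
  gridlock appears. If moreover $\log J=o(\ell^{1/3})$, we compute its
  probability inside the transition window (Theorem~\ref{window}).
\item If $(\log J)/\ell\to\infty$, the critical density is
  $J^{-(1+o(1))/(4\ell)}$ (Theorem~\ref{huge}).
\end{itemize}
Near $d=1/2$ the mechanism is the following. The non priority roads form
circuits of four roads. When a queue reaches the upstream junction on such a
circuit, the loss of throughput is passed on to that junction and is doubled.
Whether the circuit locks therefore depends on the numbers of vehicles heading
to its four junctions, weighted by $8,4,2,1$. One locked circuit stops the city.

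The influence of density inhomogeneities on the diagram has been studied by
simulation in~\cite{MGH10}. The closest rigorous result on 2D-traffic with
random initial data that we know of concerns a different model, that of
Biham, Middleton and Levine, which jams at densities close to~$1$~\cite{AHM05}.
The idea of a size dependent threshold caused by one rare local configuration
comes from bootstrap percolation~\cite{AL88,Hol03}. We also use a discrete form
of Newell's formula for a road~\cite{New93}, and service guarantees in the
style of network calculus~\cite{LT01}.

We write the model of~\cite{Far09,FGQ11} in the usual algebra. A network is a
finite strongly connected directed graph, whose nodes are the junctions and
whose arcs are the roads. Each junction $v$ has two exits $e,e'$, a priority
entry $p=p(v)$ and a non priority entry $q=q(v)$. A road $e$ leaving $v$ has
cells $0,\ldots,\ell_e-1$, with $\ell_e\ge4$. Its cell $0$ is the part of the
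junction $v$ which leads to $e$. The initial \emph{marking} satisfies:
\begin{equation}\label{cont}
  0\le a_{e,i}\le1,\qquad a_{e,0}+a_{e',0}\le1 .
\end{equation}
We put $N_e=\sum_ia_{e,i}$ and $N=\sum_eN_e$. The counter $x_{e,i}^k$ is the
cumulated inflow of cell $i$ up to time $k$, and $Y_e(k)=x^k_{e,\ell_e}$ is the
cumulated outflow of the road. Let:
$$P_v=Y_{p(v)},\quad Q_v=Y_{q(v)},\quad S_v=P_v+Q_v,\quad
  x_{e,0}^k=\sigma_e(S_v(k)).$$
In the \emph{continuous} model, $\sigma_e(S)=S/2$. In the \emph{discrete}
model, the $a_{e,i}$ are $0$ or $1$, and $\sigma_e(S),\sigma_{e'}(S)$ are
$\lfloor S/2\rfloor,\lceil S/2\rceil$, in an arbitrary fixed order at each
junction. The dynamics starts from $x^0=0$ and is:
\begin{align}
  &x_{e,i}^{k+1}=\min\{a_{e,i-1}+x_{e,i-1}^k,\;1-a_{e,i}+x_{e,i+1}^k\},
     \quad 0<i<\ell_e,\label{ds1}\\
  (DS):\quad
  &P_v(k+1)=\min\{A_v(k+1)-Q_v(k),\;a_{p,\ell_p-1}+x_{p,\ell_p-1}^k\},\label{ds2}\\
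  &Q_v(k+1)=\min\{A_v(k+1)-P_v(k+1),\;a_{q,\ell_q-1}+x_{q,\ell_q-1}^k\},\label{ds3}
\end{align}
where $A_v(k+1)=1-a_{e,0}-a_{e',0}+x_{e,1}^k+x_{e',1}^k$.

By induction, the counters are non decreasing and the contents
$a_{e,i}+x_{e,i}^k-x_{e,i+1}^k$ satisfy (\ref{cont}). So the dynamics can be
restarted at any time, exchanging the two roundings where $S_v$ is odd. Each
$S_v$ stays at bounded distance from the mean of the counters $S$ of its two
predecessors. By strong connectivity, all the differences $S_v-S_w$ are
bounded. The flow is $\chi=\lim_kS_v(k)/(2k)$. In the discrete model it always
exists, since the set of states is finite.

A marking is \emph{frozen} if its counters are bounded. It is \emph{flowing} if
$\chi$ exists and:
\begin{equation}\label{flowing}
  \min\Big\{\frac{N}{\sum_e(\ell_e+\tau)},\frac14\Big\}\le\chi\le
  \min\Big\{\frac{N}{\sum_e\ell_e},\frac14\Big\},
\end{equation}
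where $\tau=0$ in the continuous model and $\tau=2$ in the discrete one.

In the \emph{random marking} of density $d\in(0,1)$, the cells $0$ are empty and
each other cell holds one vehicle with probability $d$, independently. With
long roads, both bounds in (\ref{flowing}) tend to $\min\{d,1/4\}$ in
probability. We write w.h.p.\ for ``with probability tending to $1$''. All the
statements below hold for both models.

%-----------------------------------------------------
\section{Reducing the dynamics to the junctions}
%-----------------------------------------------------

For a road $e$ of size $\ell$ leaving $v$, we define two non decreasing
functions, which count the vehicles available at its end and the room
available at its entrance:
\begin{align*}
\alpha_e(k)&=\begin{cases}\sum_{i=\ell-k}^{\ell-1}a_{e,i}&0\le k\le\ell,\\
   N_e+\sigma_e(S_v(k-\ell))&k\ge\ell,\end{cases}\\
\omega_e(k)&=\begin{cases}k-\sum_{i=0}^{k}a_{e,i}&0\le k\le\ell-1,\\
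   \ell-1-N_e+Y_e(k-\ell+1)&k\ge\ell-1.\end{cases}
\end{align*}
We put $\alpha_v=\alpha_{p(v)}+\alpha_{q(v)}$ and $S_v(-1)=0$.

\begin{theo}\label{red}
The trajectory of $(DS)$ satisfies, for $k\ge1$:
\begin{align}
 &S_v(k)=\min\Big\{\alpha_v(k),\;1+\sum_{e\text{ exit of }v}
     \min\{\sigma_e(S_v(k-2)),\,\omega_e(k-1)\}\Big\},\label{ss1}\\
 (SS):\quad
 &Q_v(k)=\max_{0\le s\le k}\big(S_v(s)-\alpha_{p(v)}(s)\big).\label{ss2}
\end{align}
\end{theo}

\begin{proof}
On a road $e$, let $y_i^k=x_{e,i}^k-\sum_{j<i}a_{e,j}$. Then (\ref{ds1}) becomes
$y_i^{k+1}=\min\{y_{i-1}^k,1+y_{i+1}^k\}$, and we have:
\begin{equation}\label{diag}
 y_i^{k+1}\le y_{i-1}^k\quad(0<i\le\ell),\qquad
 y_i^{k+1}\le1+y_{i+1}^k\quad(0\le i<\ell).
\end{equation}
The case $i=0$ follows from $S_v(k+1)\le A_v(k+1)=1+y_{e,1}^k+y_{e',1}^k$ and
$y^k_{e',1}\le\sigma_{e'}(S_v(k+1))$. We proceed in two steps.
\begin{itemize}
\item Expand $y_1^k$ along the diagonal $(1+j,k-j)$, up to $j=\min\{k,\ell-1\}$.
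 The last term is $\omega_e(k)$. The other terms are $j+y_j^{k-1-j}$, and by
 (\ref{diag}) the smallest of them is $y_0^{k-1}$. Thus
 $y_1^k=\min\{\sigma_e(S_v(k-1)),\omega_e(k)\}$, which also holds for $k=0$.
 So $A_v(k)$ is the second term of (\ref{ss1}), and $A_v(k)\le S_v(k-2)+1$.
\item Expand $y_{\ell-1}^{k-1}$ along the diagonal $(\ell-j,k-j)$. The last term
 is $\alpha_e(k)-N_e$, and the other terms are at least $1+y_\ell^{k-2}$. At time
 $k$, the first terms of (\ref{ds2}) and (\ref{ds3}) are at most $P_v(k-2)+1$ and
 $Q_v(k-2)+1$, so these other terms can be dropped:
 \begin{align*}
 P_v(k)&=\min\{A_v(k)-Q_v(k-1),\alpha_p(k)\},\\
 Q_v(k)&=\min\{A_v(k)-P_v(k),\alpha_q(k)\}.
 \end{align*}
 Whichever term gives $P_v(k)$, we obtain $S_v(k)=\min\{A_v(k),\alpha_v(k)\}$ and
 $Q_v(k)=\max\{Q_v(k-1),S_v(k)-\alpha_p(k)\}$.\qedhere
\end{itemize}
\end{proof}

A \emph{stretch} $I$ is a possibly empty set of consecutive cells of a road.
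Let us use the notations:
$$u_e=\max_I\sum_{i\in I}\Big(a_{e,i}-\frac14\Big),\qquad
  h_e=\max_{0\le j\le\ell_e}\sum_{i<j}\Big(a_{e,i}-\frac34\Big),$$
so that $0\le h_e\le u_e$, and $F_v=\min\{\alpha_v,2\omega_e,2\omega_{e'}\}$.
An exit $e$ of $v$ \emph{blocks} at time $k$ if
$\omega_e(k-1)<\sigma_e(S_v(k-2))$.

\begin{coro}\label{basic}
For $0\le s\le t$, $k\ge1$ and $e$ an exit of $v$:
\begin{align}
 &S_v(t)-S_v(s)\le\tfrac{t-s+1}2,\qquad
  \sigma_e(S_v(t))-\sigma_e(S_v(s))\le\tfrac{t-s}4+1,\label{lip}\\
 &\alpha_e(t)-\alpha_e(s)\le\tfrac{t-s}4+u_e+1,\label{burst}\\
 &S_v(t)\le F_v(t)+3,\label{up}\\
 &S_v(k)\ge\min\Big\{\alpha_v(k),\;S_v(k-2)+1,\;
       \min_{e\text{ blocks at }k}2\omega_e(k-1)\Big\},\label{step}\\
 &-\tfrac12\le S_v(t)-\min_{0\le s\le t}\big(F_v(s)+\tfrac{t-s}2\big)\le4.\label{low}
\end{align}
\end{coro}

\begin{proof}
The inequality $S_v(k)\le S_v(k-2)+1$ gives (\ref{lip}), and then (\ref{burst}).
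For (\ref{up}), use $S_v\le\alpha_v$ and
$\sigma_e(S_v(t))=y_0^t\le1+y_1^t\le1+\omega_e(t)$. The inequality (\ref{step})
follows from (\ref{ss1}) and $|\sigma_e-\sigma_{e'}|\le1$. By iterating it, with
$F_v(0)\le0$, we get the lower bound in (\ref{low}). The upper bound follows
from (\ref{lip}) and (\ref{up}).
\end{proof}

\begin{rema}\label{local}
We measure distances in numbers of roads, ignoring their directions. The
distance to a road is the distance to its nearest end. If all the roads have
size $\ell$, then by $(SS)$ the values of $S_v$ and $Q_v$ up to time $R\ell$
depend only on the markings within distance $R$ of $v$. The same holds, with
$R+1$, for the contents of the roads which meet at $v$.
\end{rema}

%-----------------------------------------------------
\section{Computing the flow of a network}
%-----------------------------------------------------

The following criterion holds on any network. The number $\beta_v$ is the loss
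of throughput that the junction $v$ is allowed to suffer. For a road $e$
entering $w$, we put $\pi_e=u_{p(w)}$ if $e=q(w)$, and $\pi_e=0$ if $e=p(w)$.

\begin{theo}\label{crit}
Suppose that there are numbers $\beta_v$ such that, for each road $e$ from $v$
to $w$:
\begin{equation}\label{C}
 \beta_v\ge2h_e+2,\qquad \beta_v\ge2(\beta_w+u_e+\pi_e)-\ell_e+4,\qquad
 \beta_w+\pi_e+3\le\ell_e/2 .
\end{equation}
Then the marking is flowing, and for all $t$:
\begin{equation}\label{backlog}
 Y_e(t)\ge\alpha_e(t)-(\beta_w+u_e+\pi_e+2).
\end{equation}
The bound (\ref{backlog}) also holds on infinite networks.
\end{theo}

\begin{proof}
We show by induction on $k\ge1$ that, for all $v$:
\begin{equation}\label{ind}
 S_v(k)\ge\min\{\alpha_v(k),\;S_v(k-2)+1,\;k/2-\beta_v\}.
\end{equation}
\begin{itemize}
\item Suppose that (\ref{ind}) holds up to time $t$. Let $e$ enter $w$, and put
 $b_e=\beta_w+\pi_e+1$. We claim that:
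 \begin{equation}\label{serv}
   Y_e(t)\ge\alpha_e(s)+(t-s)/4-b_e\quad\text{for some } s\in[0,t].
 \end{equation}
 Iterating (\ref{ind}) gives a time $s^*\in[0,t]$ such that
 $S_w(t)\ge\alpha_w(s^*)+(t-s^*)/2-\beta_w$. For $e=q(w)$, we get (\ref{serv}) with
 $s=s^*$ from $Q_w(t)\ge S_w(t)-\alpha_p(t)$ and (\ref{burst}).

 For $e=p(w)$, take $s$ such that $Q_w(t)=S_w(s)-\alpha_p(s)$. If $s\le s^*$, then
 $Q_w(t)\le\alpha_q(s^*)$, so $P_w(t)\ge\alpha_p(s^*)+(t-s^*)/2-\beta_w$. If
 $s>s^*$, then $S_w(s)\le\alpha_w(s^*)+(s-s^*+1)/2$, so
 $P_w(t)\ge\alpha_p(s)+(t-s)/2-\beta_w-1/2$. This proves (\ref{serv}). With
 (\ref{burst}), it gives (\ref{backlog}).

\item Suppose that (\ref{ind}) holds up to time $k\ge0$. By (\ref{step}), it is
 enough to check that an exit $e$ of $v$ which blocks at time $k+1$ satisfies
 $2\omega_e(k)\ge(k+1)/2-\beta_v$. Write $\ell=\ell_e$. If $k\le\ell-1$, then
 $\omega_e(k)\ge(k+1)/4-1-h_e$, and we use the first condition of (\ref{C}).

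 Otherwise we apply (\ref{serv}) at $t=k-\ell+1$. If $s<\ell$, then
 $N_e-\alpha_e(s)\le u_e+(\ell-s)/4$. Hence
 $$\omega_e(k)\ge(k+1)/4+\ell/2-1-u_e-b_e,$$
 and we use the second condition. If $s\ge\ell$, then by (\ref{lip}):
 \begin{align*}
 \omega_e(k)&\ge\ell-1+\sigma_e(S_v(s-\ell))+(t-s)/4-b_e\\
            &\ge\sigma_e(S_v(k-1))+(\ell-3)/2-b_e .
 \end{align*}
 By the third condition, $e$ does not block. The induction is complete.

\item It remains to compute the flow. Let $Z_e(k)=x_{e,0}^k$. Summing
 $S_v(k)\le\alpha_v(k)$ over $v$ gives $\sum_e(Z_e(k)-Z_e(k-\ell_e))\le N$ for
 large $k$. Summing over time then gives
 $\limsup S_v(k)/(2k)\le N/\sum_e\ell_e$. So (\ref{flowing}) holds if
 $k/2-S_v(k)$ is bounded.

 If it is not bounded, then by (\ref{lip}) it tends to infinity, at every junction.
 By (\ref{ind}), $S_v(k)=\min\{\alpha_v(k),S_v(k-2)+1\}$ for large $k$, and the
 first term is attained infinitely often for each parity of $k$. So
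 $S_v(k)=\alpha_v(s)+(k-s)/2$, with $s$ large and $k-s$ even. At large times,
 $\alpha_v$ grows by at most $1$ in two steps in the continuous model, and by at
 most $2$ in four steps in the discrete one. Hence $S_v(k)\ge\alpha_v(k-\tau)$.
 The same two summations give
 $\liminf S_v(k)/(2k)\ge N/\sum_e(\ell_e+\tau)$.\qedhere
\end{itemize}
\end{proof}

\begin{coro}\label{anynet}
Fix a network and sizes $\ell_e=\lfloor c_e\ell\rfloor$, with $c_e>0$ and
$\ell\to\infty$. The random marking is flowing w.h.p.\ if
$$d<\min_v\frac{3c_{q(v)}+c_{p(v)}}{4(c_{q(v)}+c_{p(v)})}\;.$$
\end{coro}

\begin{proof}
In probability, $u_e=\ell_e\max\{d-1/4,0\}+o(\ell)$ and $h_e=o(\ell)$. Take
$\beta_v=\zeta\ell$ with $\zeta>0$ small.
\end{proof}

For one junction, this bound is the limit of the density $d_2$ of~\cite{Far09}.
So where three eigenvalues coexist in~\cite{Far09}, a random marking of long
roads selects the largest one. The simulations of~\cite{FGQ11} had suggested
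the eigenvalue $0$.

%-----------------------------------------------------
\section{Deriving the diagram of the regular city}
%-----------------------------------------------------

The \emph{regular city} has $J=L^2$ junctions $(x,y)\in(\ZZ/L\ZZ)^2$, with $L\ge4$
even. Two roads of size $\ell$ leave $(x,y)$, towards $(x+(-1)^y,y)$ and
$(x,y+(-1)^x)$. With priority to the right, the vertical entry has priority
exactly when $x+y$ is even.

Each junction has one priority exit and one non priority exit. The non priority
roads form $J/4$ disjoint circuits of four roads, such as
$(0,0)\to(0,1)\to(-1,1)\to(-1,0)\to(0,0)$. We call them \emph{blocks}. A priority
road joins two different blocks, and no circuit has fewer than four roads.

For $0<d\le1/2$, let $\Lambda(\theta)=\log(1-d+de^\theta)$ and:
\begin{equation}\label{Gamma}
 \Gamma(d)=\max_{\theta\ge0}\Big\{15\,\theta-2\big(\Lambda(\theta)+\Lambda(2\theta)
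   +\Lambda(4\theta)+\Lambda(8\theta)\big)\Big\}.
\end{equation}
This function is continuous and strictly decreasing, and $\Gamma(1/2)=0$. We
denote its inverse by $d_c$. A second order expansion gives
$\Gamma(1/2-\veps)\sim\frac{180}{17}\veps^2$.

\begin{theo}\label{main}
There is an absolute constant $\gamma_0>0$ with the following property. Fix
$d\in(0,1)$, and let $\ell\to\infty$ with $(\log J)/\ell\to\gamma\in[0,\infty]$.
\begin{itemize}
\item If $\gamma\le\gamma_0$, the random marking of the regular city is flowing
 w.h.p.\ for $d<d_c(\gamma)$, and frozen w.h.p.\ for $d>d_c(\gamma)$.
\item If $\gamma>\gamma_0$, it is frozen w.h.p.\ for $d>d_c(\gamma_0)$.
\end{itemize}
In particular, the limit diagram is (\ref{FD}) if and only if $\gamma=0$.
\end{theo}

\begin{rema}
The function $\Gamma$ has the following meaning. Let $v_0=v,v_1,v_2,v_3$ be the
junctions of the block of $v$, numbered upstream modulo $4$, so that $q(v_i)$
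leaves $v_{i+1}$. Put:
\begin{equation}\label{G}
 E_v=N_{p(v)}+N_{q(v)}-\ell,\qquad
 G_v=\tfrac2{15}\,(8E_{v_0}+4E_{v_1}+2E_{v_2}+E_{v_3}),
\end{equation}
so that $G_{v_i}=E_{v_i}+G_{v_{i+1}}/2$. We will see that a loss $\Delta$ at $v_i$
causes a loss of about $2(\Delta+E_{v_i})$ at $v_{i+1}$. So $\Delta+G$ doubles at
each junction, and the sign of $G_v$ decides the outcome. The number $\Gamma(d)$
is the large deviation rate of the event $G_v\ge0$.
\end{rema}

The proof uses three deterministic lemmas. Let $\eta\le1/100$ be a small
absolute constant, fixed in Lemma~\ref{block}. For $2\le H\le\eta\ell/5$, a road
is \emph{$H$-regular} if $|N_e-\ell/2|\le\eta\ell$ and each of its stretches
satisfies:
$$|I|/4-H\le\sum_{i\in I}a_{e,i}\le3|I|/4+H.$$
For such a road:
\begin{equation}\label{reg}
 N_e-\ell/4\le u_e\le N_e-\ell/4+2H,\qquad h_e\le H.
\end{equation}
Let $\tilde E_v=u_{p(v)}+u_{q(v)}-\ell/2+2$, and define $\tilde G_v$ from
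$\tilde E$ as in (\ref{G}).

\begin{lemm}\label{sub}
Suppose that all the roads are $H$-regular. If $\tilde G_v+2h_e+2\le0$ for each
junction $v$ and each exit $e$ of $v$, then the marking is flowing. This is the
case if $G_v\le-13H$ for all $v$.
\end{lemm}

\begin{proof}
By (\ref{reg}), $G_v\le\tilde G_v\le G_v+10H$, which gives the last assertion. Take
$\beta_v=-\tilde G_v\le4\eta\ell$. The first condition of (\ref{C}) is the
hypothesis. The second one is an equality on the non priority roads. The
remaining ones follow from $u_e\le\ell/4+2\eta\ell$ and $\eta\ell\ge10$.
\end{proof}

\begin{lemm}\label{block}
There are absolute constants $\eta>0$ and $K\ge13$ with the following property.
Let $G_w\ge KH$, and let $R\ge K(1+\log(\ell/G_w))$ be an integer. Suppose that,
within distance $R$ of $w$, all the roads are $H$-regular and all the junctions
$v$ outside the block of $w$ satisfy $E_v\le-8H$. Then the marking is frozen,
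whatever it is elsewhere.
\end{lemm}

\begin{proof}
The constants in $O(\cdot)$ are absolute, and do not depend on $\eta$ or $K$. The
junctions of the block are $w_0=w,w_1,w_2,w_3$, and we write $i$ for the index
$w_i$. The other junctions are called outer junctions. We define the loss
$\Delta_v(k)=\max_{0\le s\le k}(s/2-S_v(s))$, and $\Delta_v(k)=0$ for $k<0$. It is
non decreasing, it grows by at most $1/2$ per step, and by (\ref{lip}):
\begin{equation}\label{loss}
 k/2-\Delta_v(k)\le S_v(k)\le k/2-\Delta_v(k)+1/2.
\end{equation}

In the first two steps we use a modified marking. Each road entering a junction
at distance more than $R$ from $w$ receives $\lfloor\ell/2-4H\rfloor$ evenly spaced
vehicles, with cell $0$ empty. Then all the roads are $H$-regular, and
$E_v\le-8H$ at all the outer junctions.

\medskip\noindent\emph{Step 1: the outer junctions keep feeding the block.}
By (\ref{low}), $\Delta_v(k)\le\frac12+\max_{s\le k}(s/2-F_v(s))$. For $s<\ell$,
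regularity gives $s/2-F_v(s)\le2H+3/2$.

Let $s\ge\ell$ and $t=s-\ell+1$. Let $a,b$ be the predecessors of $v$, and let
$v',v''$ be the ends of its non priority and priority exits. We claim that
$s/2-F_v(s)$ is at most the largest of:
\begin{align}
 &2\Delta_{v'}(t)+2E_{v'}+6H,\label{bA}\\
 &(\Delta_a(t)+\Delta_b(t)-\ell)/2+O(\eta\ell),\label{bB}\\
 &\Delta_v(t)+\Delta_{v''}(t)-\ell+O(1),\label{bC}\\
 &2\Delta_{v''}(t)-\max\{t,\ell\}/2+O(\eta\ell).\label{bD}
\end{align}
Indeed:
\begin{itemize}
\item For the non priority exit, (\ref{ss2}) and (\ref{burst}) give
 $Q_{v'}(t)\ge t/4-\Delta_{v'}(t)-u_{p(v')}-1$. With (\ref{reg}), this gives
 (\ref{bA}).
\item The bound $\alpha_v(s)\ge\ell+E_v+(S_a(s-\ell)+S_b(s-\ell))/2-1$ gives
 (\ref{bB}).
\item For the priority exit $e$, (\ref{ss2}) gives $s'\le t$ such that
 $Y_e(t)=\alpha_e(s')+X$, where
 $$X=S_{v''}(t)-S_{v''}(s')\ge\max\{0,\;(t-s'-1)/2-\Delta_{v''}(t)\}.$$
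 If $s'\ge\ell$, we bound $X$ by the mean of these two terms, and we use
 $\alpha_e(s')\ge N_e+(s'-\ell)/4-\Delta_v(t)/2-1/2$. This gives (\ref{bC}). If
 $s'<\ell$, we bound $X$ by the second term, and we use $\alpha_e(s')\ge s'/4-H$.
 This gives (\ref{bD}).
\end{itemize}
The four bounds are at most $2\max_v\Delta_v(t)+O(\eta\ell)$. Hence
$\max_v\Delta_v(10\ell)=O(\eta\ell)$.

Let $T\le\infty$ be the first time at which some loss reaches $(1-C_1\eta)\ell$,
where $C_1$ is a large absolute constant. For small $\eta$, we have $T>10\ell$. We
show by induction that $\Delta_v(k)\le3H$ at the outer junctions, for
$k\le T+\ell-2$.

In this range $t<T$. At most one of $a,b$ and at most one of $v,v''$ belong to the
block. So (\ref{bB}) and (\ref{bC}) are negative at every junction, by the choice
of $C_1$. The bound (\ref{bD}) is negative too, because
$\Delta_{v''}(t)=O(\eta\ell)$ if $t\le10\ell$, and $\Delta_{v''}(t)<\ell$ otherwise.
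If $v$ is outer, so is $v'$, and (\ref{bA}) is at most $6H-16H+6H<0$. Thus
$\Delta_v(k)\le2H+2\le3H$.

In the block, only (\ref{bA}) remains, and the priority entries come from outer
junctions. We obtain:
\begin{align}
 &\Delta_{i+1}(k)\le2\Delta_i(k-\ell)+O(\eta\ell)&&(k\le T),\label{back}\\
 &\alpha_{p(i)}(k)\ge N_{p(i)}+(\min\{k,T+2\ell\}-\ell)/4-O(H)&&(k\ge\ell).\label{feed}
\end{align}

\medskip\noindent\emph{Step 2: the loss doubles.}
Let $t\ge6\ell$ with $t+3\ell<T$, and let $x=\Delta_i(t)<\ell$. We have
$$S_i(s)-s/4\le t/4-x/2+1/2\qquad(s\le t+2x).$$
For $s\ge t$ this follows from (\ref{loss}). For $s\le t$, take the mean of the
bounds $S_i(s)\le(s+1)/2$ and $S_i(s)\le(t+1)/2-x$. By (\ref{ss2}) and (\ref{feed}):
$$Q_i(t+\lfloor2x\rfloor)\le(t+\ell)/4-x/2-N_{p(i)}+O(H).$$
Here the times $s<\ell$ contribute at most $\ell/2$ to (\ref{ss2}), which is less than
the right hand side. Now we apply (\ref{up}) at $w_{i+1}$, at time
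$t+\lfloor2x\rfloor+\ell-1\le t+3\ell$. We get
$\Delta_{i+1}(t+3\ell)\ge2x+2E_i-O(H)$, that is:
$$\Delta_{i+1}(t+3\ell)+G_{i+1}\ge2(\Delta_i(t)+G_i)-O(H).$$
For large $K$ it follows that $\Delta_j(6\ell+3j\ell)+G_j\ge2^{j-1}G_w$, as long as
$6\ell+3j\ell<T$. The left hand side is at most $2\ell$. Hence
$T=O(\ell(1+\log(\ell/G_w)))$, and $T+2\ell\le(R-4)\ell$ for large $K$.

By Remark~\ref{local}, the original and modified markings give the same
trajectory, on the block and at its neighbours, up to time $T+2\ell$. We return to
the original marking. The bound (\ref{feed}) still holds, since $\alpha_{p(i)}$ is
non decreasing.

\medskip\noindent\emph{Step 3: the block locks.}
The junction which defines $T$ is in the block. We shift the indices so that it is
$w_0$. By (\ref{back}), up to errors $O(\eta\ell)$, the losses $\Delta_0(T)$,
$\Delta_3(T-\ell)$, $\Delta_2(T-2\ell)$ are at least $\ell$, $\ell/2$, $\ell/4$.

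For the values of $s$ such that $T+s\ell$ is a non negative integer, let:
$$f_i(s)=\big(2S_i(T+s\ell)-T\big)/\ell,\qquad g_i(s)=2f_i(s)-\min\{s,2\}.$$
We write $\lesssim$ for an inequality up to an additive error $O(\eta)$. The $f_i$
are non decreasing. By (\ref{loss}), $f_i(s)\lesssim s$ for all $i$ and $s$, and:
\begin{equation}\label{hist}
 f_0(s)\lesssim s-2\;\;(s\ge0),\quad f_3(s)\lesssim s-1\;\;(s\ge-1),\quad
 f_2(s)\lesssim s-\tfrac12\;\;(s\ge-2).
\end{equation}
Moreover, for $c\ge-2$ and $t\ge0$:
\begin{equation}\label{rule}
 g_i(s)\le c\text{ for all }s\le t\quad\Longrightarrow\quad
 f_{i+1}(s)\lesssim c+1\text{ for all }s\le t+1.
\end{equation}
Indeed, (\ref{ss2}) and (\ref{feed}) give
$Q_i(T+t\ell)\le(T-\ell+c\ell)/4+O(\eta\ell)$. The times before $\ell$ contribute
less than this, since $T>10\ell$. Then (\ref{rule}) follows from (\ref{up}).

By (\ref{hist}), $g_0\lesssim-2$ for $s\le1$. So $f_1\lesssim-1$ for $s\le2$. Hence
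there is an absolute constant $C_2\ge0$ such that $g_1\le-1+C_2\eta$ for $s\le2$.

Suppose that this last bound holds for $s\le t$, where $t\ge2$. Using (\ref{rule})
and (\ref{hist}) in turn, we obtain for $s\le t+1$:
\begin{align*}
 f_2&\lesssim0, & g_2&\lesssim\max\{-2,-\tfrac12,-2\}=-\tfrac12,\\
 f_3&\lesssim\tfrac12, & g_3&\lesssim\max\{-1,-\tfrac12,-1\}=-\tfrac12,\\
 f_0&\lesssim\tfrac12, & g_0&\lesssim\max\{-2,-\tfrac32,-1\}=-1,\\
 f_1&\lesssim0.
\end{align*}
The three terms of each maximum correspond to $s$ before the range given in
(\ref{hist}), to $s\le2$ in this range, and to $s\ge2$. Thus $g_1\lesssim-2$ for
$2\le s\le t+1$. The errors do not depend on $t$. So, for small $\eta$, the bound
$g_1\le-1+C_2\eta$ extends to $s\le t+1$ with the same constant.

By induction $g_1$ is bounded above. So the counter of $w_1$ is bounded, and then
all the counters are.
\end{proof}

Above density $1/2$, typical blocks are all overloaded together, and we need a
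different argument.

\begin{lemm}\label{dense}
For $d\in(1/2,1)$, there are $R$, $\zeta>0$ and $\ell_0$ with the following
property. If $\ell\ge\ell_0$ and $|\sum_{i\in I}a_{e,i}-d|I||\le\zeta\ell$ for all
the stretches of the roads within distance $R$ of a junction $w$, then the marking
is frozen.
\end{lemm}

\begin{proof}
Otherwise there is a sequence of markings which are not frozen, with
$R\to\infty$, $\zeta\to0$ and $\ell\to\infty$.
\begin{itemize}
\item Let $W_r(k)$ be the maximum of $|S_v(s)-S_{v'}(s)|$ over $s\le k$ and over
 $v,v'$ within distance $r$ of $w$. Each junction has one exit of each type. So
 (\ref{ss2}) and (\ref{low}) give $W_r(k)\le5W_{r+2}(k-\ell+1)+o(\ell)$, with $W=0$
 at negative times. Hence $W_r(t\ell)=o(\ell)$ for fixed $r$ and $t$.

 Along a subsequence, $S_v(\lfloor t\ell\rfloor)/\ell$ therefore converges locally
 uniformly to a non decreasing, $\frac12$-Lipschitz function $S(t)$, the same for
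 all $v$ at bounded distance from $w$. The rescaled $\alpha_e$, $Q_v$, $F_v$ converge
 too. Their limits satisfy $\alpha(t)=dt$ for $t\le1$, and:
 \begin{align*}
 &\alpha(t+1)=d+S(t)/2,\qquad Q(t)=\max_{s\le t}(S(s)-\alpha(s)),\\
 &F(t+1)=\min\{2d+S(t),\;B(t),\;2(1-d)+2(S(t)-Q(t))\},\\
 &S(t)=\min_{s\le t}\big(F(s)+(t-s)/2\big),
 \end{align*}
 where $B(t)=2(1-d)+2Q(t)$.

\item Let $M=B-S$ and $\kappa=4d-2>0$. We have $0\le S(t+1)-S(t)\le M(t)$. Let $s$
 attain the maximum in $Q(t)$. If $s\le1$, then $Q(t)=0$, so
 $M(t)\le B(t)=2(1-d)$. If $s>1$, then $B(t)=2S(s)-S(s-1)-\kappa$, so:
 $$M(t)\le M(s-1)-\kappa,\qquad B(t)\le B(s-1)+1/2.$$
 We repeat this with $s-1$ in place of $t$, until the first case occurs. If this
 takes $j$ steps, then $0\le M(t)\le2(1-d)-j\kappa$. Hence $j\le1/\kappa$, and $B$
 is bounded.

 Also $M\le2(1-d)$, that is $Q\le S/2$. It follows that $F(t+1)=B(t)$. So $S$ and
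 $B$ have the same finite limit at infinity, and $\alpha+Q-B$ tends to $2d-1>0$.

\item Fix $t$ such that $B(t)<\alpha(t)+Q(t)$, and let $k_0=\lfloor t\ell\rfloor$. For
 large $\ell$, the four junctions of the block of $w$ satisfy:
 $$2\big(\ell-N_{q(i)}+Q_i(k_0)\big)+1\le\alpha_{p(i+1)}(k_0)+Q_{i+1}(k_0).$$
 By (\ref{up}), (\ref{ss2}) and induction on $k\ge k_0$, the counter $S_{i+1}(k)$ stays
 below the left hand side and the four $Q_i$ stay constant. So the marking is
 frozen, which is a contradiction.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $d>1/2$ we apply Lemma~\ref{dense} and the law of large numbers.

For $d\le1/2$, let $\theta$ attain the maximum in (\ref{Gamma}), and let
$\rho_i=\Lambda'(2^{3-i}\theta)$ for $0\le i\le3$. Let $D(\rho\|d)$ denote the
relative entropy of two Bernoulli laws. The optimality of $\theta$ gives:
\begin{equation}\label{dual}
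 8\rho_0+4\rho_1+2\rho_2+\rho_3=15/2,\qquad \Gamma(d)=2\sum_iD(\rho_i\|d).
\end{equation}
We have $\theta\to0$ as $d\to1/2$. Fix $d_*<1/2$ such that $d$ and
$\Lambda'(16\theta)$, and hence the $\rho_i$, are within $\eta/2$ of $1/2$ for all
$d\in[d_*,1/2]$. By Hoeffding's inequality~\cite{Hoe63}, there is $c_0>0$ such
that, for these $d$ and large $\ell$, a road fails to be $(\eta\ell/5)$-regular with
probability at most $e^{-c_0\ell}$. We fix $0<\gamma_0<\min\{c_0,\Gamma(d_*)\}$.
\begin{itemize}
\item Let $\gamma\le\gamma_0$ and $d<d_c(\gamma)$. The conditions (\ref{C}) are
 preserved when vehicles are removed. So, by coupling, it is enough to establish
 them for $d\ge d_*$. All the roads are regular w.h.p. The condition of
 Lemma~\ref{sub} fails at $(v,e)$ only if:
 $$\sum_{i=0}^32^{3-i}\big(u_{p(v_i)}+u_{q(v_i)}\big)+15h_e>15\ell/2-45.$$
 To bound the probability of this event, we may fill the cells $0$ at random too.
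 Fix the nine stretches which define the left hand side; there are at most
 $\ell^{18}$ choices. We apply the exponential Markov inequality with parameter
 $\theta$.

 A cell with coefficient $c$ in the first sum contributes
 $\Lambda(c\theta)-c\theta/4\ge0$ to the exponent. The road $e$ is either $q(v_3)$ or a
 road leaving the block. So the cells in the stretch of $h_e$ have $c\le1$, and
 their additional contribution is
 $\Lambda((c+15)\theta)-\Lambda(c\theta)-45\theta/4$. It is non positive, because
 $\Lambda'(16\theta)\le3/4$. The probability is thus at most:
 $$\ell^{18}\exp\Big(2\ell\sum_{j=0}^3\big(\Lambda(2^j\theta)-2^j\theta/4\big)
   -\theta(15\ell/2-45)\Big)=\ell^{18}e^{45\theta-\ell\Gamma(d)}.$$
 Since $\Gamma(d)>\gamma$, the sum over the $2J$ pairs $(v,e)$ tends to $0$.

\item Let $d\in[d_*,1/2]$ with $\Gamma(d)<\gamma$, which covers the remaining cases.
 Take a junction $w$ and a small $\zeta>0$. We require
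 $N_e=\lfloor(\rho_i+\zeta)\ell\rfloor$ on the two roads entering each $w_i$. By
 (\ref{dual}), $G_w\ge\zeta\ell$ for large $\ell$. Let
 $R=\lceil K(1+\log(1/\zeta))\rceil$. On the other roads within distance $R$ of $w$,
 we require $N_e=\lfloor(d-\zeta')\ell\rfloor$.

 Choose first $\zeta$, and then $\zeta'>0$, small enough. By Stirling's formula and
 (\ref{dual}), the requirements hold with probability at least $e^{-\gamma'\ell}$,
 for some $\gamma'<\gamma$. Given them, these roads are all $\ell^{2/3}$-regular
 w.h.p., by Hoeffding's inequality for sampling without replacement. Then
 Lemma~\ref{block} applies with $H=\ell^{2/3}$.

 The city contains at least $J/O(R^2)$ disjoint such neighbourhoods, with
 independent markings. So w.h.p.\ one of them freezes the city.\qedhere
\end{itemize}
\end{proof}

%-----------------------------------------------------
\section{Locating the transition when $\gamma=0$ and $\gamma=\infty$}
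%-----------------------------------------------------

Let $\Psi(z)$ be the probability that a standard normal variable exceeds $z$.

\begin{theo}\label{window}
Let $\ell\to\infty$, $J\ge\ell$ and $\log J=o(\ell)$. Consider the random marking of
the regular city with density:
$$d=\frac12-z\sqrt{\frac{17}{360\,\ell}}\;.$$
\begin{enumerate}
\item Let $z=\xi\sqrt{2\log J}$, with $\xi>0$ fixed. The marking is flowing w.h.p.\ if
 $\xi>1$, and frozen w.h.p.\ if $\xi<1$.
\item If $\log J=o(\ell^{1/3})$ and $J\Psi(z)\to\mu\in(0,\infty)$, then
 $\PP(\text{flowing})\to e^{-\mu}$ and $\PP(\text{frozen})\to1-e^{-\mu}$.
\end{enumerate}
\end{theo}

\begin{proof}
We use Cram\'er's estimate for bounded variables~\cite{Fel43}. A standardized sum
of $n$ i.i.d.\ variables exceeds $z$ with probability
$\Psi(z)\exp(O(z^3/\sqrt n))$, for $1\le z=o(\sqrt n)$. This is uniform over laws
with a fixed bounded range and a variance bounded below.

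In both cases $z^2$ is of order $\log J$. Let $\veps=1/2-d$, $H=5\log J$ and
$R=\lceil K(1+\log\ell)\rceil$. By Hoeffding's inequality, a given stretch violates
the bounds of regularity with probability $O(e^{-H})$. So all the roads are
$H$-regular w.h.p. The same inequality gives $\PP(E_v>-8H)\le J^{-c}$ for some
$c>0$, because $H=o(\veps\ell)$.

By grouping the cells with the same index, $G_v+2\ell$ is a sum of $\ell-1$ bounded
i.i.d.\ variables. We have:
$$\EE G_v=-4\veps\ell+O(1),\qquad
 \operatorname{Var}G_v=\tfrac{34}{45}(\ell-1)(1-4\veps^2),\qquad
 \frac{4\veps\ell}{\sqrt{34\ell/45}}=z.$$
Hence, for each fixed real number $b$:
\begin{equation}\label{cramer}
 \PP(G_v\ge bH)=\Psi(z)\exp(O(z^3/\sqrt\ell)).
\end{equation}
\begin{enumerate}
\item Here (\ref{cramer}) is $J^{-\xi^2+o(1)}$. If $\xi>1$, we conclude by a union
 bound and Lemma~\ref{sub}.

 If $\xi<1$, take $J^{1-o(1)}$ disjoint neighbourhoods of radius $R$. The variable
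 $G_w$ is independent of the $E_v$ outside its block. So each neighbourhood
 satisfies the conditions on $G_w$ and $E_v$ of Lemma~\ref{block} with probability
 $J^{-\xi^2+o(1)}$, independently. W.h.p.\ one of them does.

\item Here (\ref{cramer}) is $(\mu+o(1))/J$. For distinct $v,v'$ in a block, the
 correlation of $G_v$ and $G_{v'}$ is $50/85$ or $40/85$. Cram\'er's estimate for
 $G_v+G_{v'}$ shows that both are at least $-KH$ with probability at most
 $J^{-34/27+o(1)}=o(1/J)$. The $J/4$ blocks have independent entering roads. So,
 for each of the two signs:
 $$\PP\big(\max_vG_v<\pm KH\big)\to e^{-\mu}.$$
 The probability that some $w$ with $G_w\ge KH$ violates the condition on the $E_v$
 in Lemma~\ref{block} is $O(R^2J^{-c})=o(1)$. By Lemmas~\ref{sub}
 and~\ref{block}, the marking is flowing with probability at least $e^{-\mu}-o(1)$,
 and frozen with probability at least $1-e^{-\mu}-o(1)$. These two events are
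 disjoint when $N>0$.\qedhere
\end{enumerate}
\end{proof}

\begin{theo}\label{huge}
For each $\delta\in(0,1)$ there are $C,\ell_0,J_0$ such that, for $\ell\ge\ell_0$,
$J\ge J_0$ and $d\in(0,1)$, the random marking of the regular city satisfies:
$$\PP(\text{not flowing})\le J\,(Cd)^{(4-\delta)\ell},\qquad
  \PP(\text{not frozen})\le\exp\big(-Jd^{\,4\ell+8}/4\big).$$
In particular, let $\ell\to\infty$, $(\log J)/\ell\to\infty$ and
$d=J^{-\xi/(4\ell)}$, with $\xi>0$ fixed. Then the marking is flowing w.h.p.\ if
$\xi>1$, and frozen w.h.p.\ if $\xi<1$.
\end{theo}

The main point is that a group of vehicles too small to fill a block always
disperses. We state this on the planar city, defined as above with $\ZZ^2$ in place
of the torus.

\begin{lemm}\label{disp}
For each $\delta\in(0,1)$ there are $R$ and $\ell_0$ with the following property.
If $\ell\ge\ell_0$ and the planar city holds at most $(4-\delta)\ell$ vehicles, all
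within distance $R+2$ of one junction, then the marking at time $R\ell$ satisfies
$u_e\le\ell/7$ on every road.
\end{lemm}

\begin{proof}
Let $c=\delta/100$, and choose $R$ such that $\lfloor R/2\rfloor c^2/4>16\sqrt{2R}$.
A road is \emph{heavy} if it holds more than $\ell/40$ vehicles. We assume that
$\ell$ is large.
\begin{itemize}
\item If some road is heavy, then some junction serves at least $c\ell$ vehicles in
 the next $2\ell$ steps. Suppose not, and restart the dynamics. By (\ref{low}),
 $F_v(\ell)\le c\ell+1/2$ for all $v$. But $\alpha_v(\ell)=N_{p(v)}+N_{q(v)}$ and
 $\omega_e(\ell)\ge\ell-1-N_e$. So a junction with a heavy entry has an exit holding
 at least $(1-c)\ell$ vehicles. This gives four consecutive such roads. They are
 distinct, and hold more than $(4-\delta)\ell$ vehicles, which is impossible.

\item At some time $j\ell\le R\ell$, no road is heavy. Suppose that this fails along a
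 sequence $\ell\to\infty$. The function $\varphi(x,y)=x+(-1)^y/2$ changes by $+1$
 along one exit of each junction, and by $-1$ along the other. Consider the
 junctions with $\varphi=r$. Let $\ell n_j(r)$ be the content of their entries at
 time $j\ell$, and let $\ell s_j(r)$ be the number of vehicles that they serve in the
 next $\ell$ steps.

 Only $O(R^2)$ junctions are involved, so these numbers converge along a
 subsequence. The limits satisfy $0\le s_j\le n_j$ and:
 $$n_{j+1}(r)=n_j(r)-s_j(r)+\big(s_j(r-1)+s_j(r+1)\big)/2.$$
 Their total mass $m$ is in $[1/40,4]$. By the first step,
 $\sum_{j<R}\sum_rs_j(r)^2\ge\lfloor R/2\rfloor c^2/4$.

 Now $n_j/m$ is the law of a Markov chain $X_j$ which, from $r$, makes a symmetric
 step $\pm1$ with probability $s_j(r)/n_j(r)$. Let $X'$ be an independent copy. The
 difference $Z=X-X'$ is a martingale, and the event $X_j=X_j'$ alone gives:
 $$\EE|Z_{j+1}|-\EE|Z_j|\ge\sum_rn_j(r)s_j(r)/m^2\ge\sum_rs_j(r)^2/16.$$
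 But $\EE|Z_R|-\EE|Z_0|\le\EE|Z_R-Z_0|\le\sqrt{2R}$. This contradicts the choice
 of $R$.

\item Restart at a time when no road is heavy. Then (\ref{C}) holds with
 $\beta_v=\ell/20+2$, and (\ref{backlog}) gives $Y_e\ge\alpha_e-\ell/10-4$. By
 (\ref{diag}) and (\ref{burst}), at any later time $t$ the cells $i,\ldots,j-1$ hold:
 $$y_i^t-y_j^t\le\alpha_e(t+\ell-i)-Y_e(t+\ell-j)\le(j-i)/4+\ell/8+5$$
 vehicles. So $u_e\le\ell/7$ from then on.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{huge}]
\leavevmode
\begin{itemize}
\item Take $R$ from Lemma~\ref{disp}, and $J_0$ so large that the balls of radius
 $R+3$ are the same as in the plane. Suppose that no ball of radius $R+2$ holds more
 than $(4-\delta)\ell$ vehicles. By Remark~\ref{local} and Lemma~\ref{disp}, all the
 roads satisfy $u_e\le\ell/7$ at time $R\ell$. From this time on,
 Theorem~\ref{crit} applies with $\beta_v=2\ell/7+2$.

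 A ball has at most $C'\ell$ cells, where the integer $C'$ depends only on
 $\delta$. It holds at least $m=\lceil(4-\delta)\ell\rceil$ vehicles with probability
 at most $\binom{C'\ell}{m}d^m\le(C'd)^m$. A union bound gives the first inequality.

\item Suppose that the cells $1,\ldots,\ell-1$ of the four roads of a block are
 occupied, as well as the last three cells of its four priority entries. As long as
 the four $Q_i$ vanish, (\ref{lip}) and (\ref{up}) give
 $S_i(k)\le\min\{k,3\}\le\alpha_{p(i)}(k)$. By (\ref{ss2}) and induction, the $Q_i$
 vanish for ever, and the marking is frozen. This event has probability
 $d^{4\ell+8}$, independently for the $J/4$ blocks.\qedhere
\end{itemize}
\end{proof}

%------------------------
\section{Conclusion}
%------------------------

With long roads and random initial positions, the diagram suggested by the
eigenvalue of one junction is the true diagram of a regular city exactly when the
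number of junctions is subexponential in the road size. Larger cities freeze at
lower densities, because a single overloaded block is enough to stop them. We
computed the critical density when $\gamma=\lim(\log J)/\ell$ is at most
$\gamma_0$, and its logarithm to first order when $\gamma=\infty$.

We did not compute $\gamma_0$. For $\gamma_0<\gamma<\infty$, Theorems~\ref{main}
and~\ref{huge} show that the city flows at small positive densities and freezes
strictly before $1/2$, but we have not proved that the transition is sharp there.
On other networks, only the flowing side (Theorem~\ref{crit} and
Corollary~\ref{anynet}) is established.

\end{document}
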